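\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\act}{\boldsymbol{f}}
\newcommand{\alip}{a_{\operatorname{Lip}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Prediction Guarantee for\\
$\ell_1$-Regularized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized neural networks can predict well even when they have far more
parameters than samples. Taheri, Xie, and Lederer established this for
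$\ell_1$-regularization, Lipschitz activations, and sub-Gaussian noise by
means of entropy bounds and chaining. In this paper, we give a short,
self-contained proof of their theorem. An elementary inequality replaces the
noise variables, one at a time, by Gaussian vectors, and the same inequality
delivers the tail bound. No covering numbers, symmetrization, or concentration
inequalities are needed. The proof holds for every sample size, has an explicit
constant, and permits a smaller tuning parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks often have more parameters than there are observations to fit
them. Statistical guarantees for such networks must, therefore, rest on the
size of the weights rather than on their number.

A guarantee of this type is the main result of \citet{TXL}: the squared
prediction error of an $\ell_1$-regularized least-squares estimator grows only
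logarithmically in the number of parameters. The difficulty in that result is
to bound the \emph{effective noise}, which is the largest correlation between
the noise and a network with parameters in the unit $\ell_1$-ball. The original
proof shows that networks are Lipschitz in their parameters, imports an entropy
bound for $\ell_1$-balls, evaluates a Dudley integral, applies a chaining
theorem \citep[Corollary~8.3]{vdG00}, and controls the squared noise by
Bernstein's inequality. The follow-up work of \citet{Lederer22} also relies on
chaining.

Other known tools cover parts of the problem. The layerwise peeling of
\citet{Golowich} is short, but it needs activations that act coordinatewise,
which the theorem does not assume. The vector-contraction inequality of
\citet{Maurer} has no such restriction, but it concerns expectations over
random signs; the usual route from there to the theorem adds symmetrization, a
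treatment of the magnitudes of the noise, and a concentration inequality for
unbounded variables. One can also compare the effective noise to a Gaussian
process, as \citet{vdG12} does for other nonlinear models, but this moves the
difficulty into the comparison theorem of \citet{Talagrand}.

In this paper, we obtain the entire probabilistic part of the proof from one
elementary inequality. Following \citet{Maurer}, we exchange the summands of
the process one at a time in the presence of an arbitrary offset. Our
contribution is a direct proof of the exchange step for noise that is neither
symmetric nor bounded. A suitable offset then turns the comparison of
expectations into a tail bound. The only external facts that we use are the
inequalities of Cauchy--Schwarz, of Markov, and of arithmetic and geometric
means, together with basic properties of the normal distribution.

The simpler proof also gives a little more. For $n$ samples, $P$ parameters,
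$L$ hidden layers, $1$-Lipschitz activations, and normalized inputs, the tuning
parameter required at confidence level $1-1/n$ has the order
\begin{equation*}
 L^{1/2-L}\sqrt{\frac{\log(nP)}{n}}
 \qquad\text{instead of}\qquad
 2^L L^{1/2-L}\sqrt{\log(P)}\,\frac{\log(n)}{\sqrt n},
\end{equation*}
and $n$ no longer has to be large.

Section~\ref{sec:scale} recalls the estimators and the reduction to the
effective noise. Section~\ref{sec:lone} states the guarantee for
$\ell_1$-regularization. Section~\ref{sec:tech} formulates the two ingredients
of the argument, and Section~\ref{sec:proofs} contains all proofs.
Section~\ref{sec:discussion} relates the approach to earlier work.

\section{Scale-regularized neural networks}\label{sec:scale}

We first recall the networks and then the estimators. Everything in this
section is due to \citet{TXL}.

\subsection{Parametrization}

The data satisfy
\begin{equation}\label{model}
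 y_i=g_*(\x_i)+u_i\qquad\text{for }i\in\{1,\dots,n\},
\end{equation}
where the inputs $\x_i\in\R^d$ are fixed, the function $g_*:\R^d\to\R$ is
arbitrary, and the $u_i$ are random. Fix a depth $L\ge1$, widths
$p_0=d,p_1,\dots,p_L,p_{L+1}=1$, and activation functions
$\act^l:\R^{p_l}\to\R^{p_l}$. A parameter $\Omega=(U^L,\dots,U^0)$ with
$U^l\in\R^{p_{l+1}\times p_l}$ defines the network
\begin{equation*}
 g_\Omega(\x):=U^L\act^L\bigl(\cdots U^1\act^1(U^0\x)\bigr).
\end{equation*}
We regard $\Omega$ as a vector in $\R^P$, where
$P:=\sum_{l=0}^Lp_{l+1}p_l\ge2$. Thus, $\|\Omega\|_1=\sum_l\|U^l\|_1$ and
$\|\Omega\|_2^2=\sum_l\|U^l\|_{\rm F}^2$, where $\|U\|_1$ is the sum of the
absolute entries of a matrix~$U$ and $\|U\|_{\rm F}$ is its Frobenius norm.
A regularizer $h:\R^P\to[0,\infty)$ enters through its unit ball
$\A_h:=\{\Omega:h(\Omega)\le1\}$. The candidates for estimating $g_*$ are the
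functions $\kappa g_\Omega$ with scale $\kappa\ge0$ and orientation
$\Omega\in\A_h$.

\subsection{Estimation}

Given a tuning parameter $\lambda\ge0$, a scale-regularized estimator is any
\begin{equation}\label{estimator}
 (\hat\kappa,\widehat\Omega)\in\argmin_{\kappa\ge0,\ \Omega\in\A_h}
 \biggl\{\frac1n\sum_{i=1}^n\bigl(y_i-\kappa g_\Omega(\x_i)\bigr)^2
 +\lambda\kappa\biggr\}.
\end{equation}
The squared prediction error and the effective noise are
\begin{equation*}
 \err^2(g):=\frac1n\sum_{i=1}^n\bigl(g(\x_i)-g_*(\x_i)\bigr)^2
 \qquad\text{and}\qquad
 z_h:=\sup_{\Omega\in\A_h}\Bigl|\frac2n\sum_{i=1}^nu_ig_\Omega(\x_i)\Bigr|.
\end{equation*}
The two are linked as follows:

\begin{theorem}[General prediction guarantee]\label{thm:general}
On the event $\{z_h\le\lambda\}$, every solution of~\eqref{estimator} satisfies
\begin{equation}\label{oracle}
 \err^2(\hat\kappa g_{\widehat\Omega})\le
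 \inf_{\kappa\ge0,\ \Omega\in\A_h}
 \bigl\{\err^2(\kappa g_\Omega)+2\lambda\kappa\bigr\}.
\end{equation}
\end{theorem}

\noindent In particular, \eqref{oracle} has probability at least $1-t$ once
$\lambda$ is at least the $(1-t)$-quantile of~$z_h$. The real task is to bound
this quantile.

\section{The case of $\ell_1$-regularization}\label{sec:lone}

From now on, $h(\Omega):=\|\Omega\|_1$, and we write $\A_1$ for the unit ball.
We make the same two assumptions as \citet{TXL}. First, each activation
function satisfies $\act^l(\boldsymbol0)=\boldsymbol0$ and
\begin{equation}\label{activation}
 \|\act^l(\z)-\act^l(\z')\|_2\le\alip\|\z-\z'\|_2
 \qquad\text{for all }\z,\z'\in\R^{p_l}
\end{equation}
with a constant $\alip\in[0,\infty)$. The activations need not be homogeneous
or act coordinatewise. Second, the noise variables are independent and centered,
and there are $K,\gamma\in(0,\infty)$ such that
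\begin{equation}\label{noise}
 K^2\bigl(\E e^{u_i^2/K^2}-1\bigr)\le\gamma^2
 \qquad\text{for all }i\in\{1,\dots,n\}.
\end{equation}
They need not be symmetric or identically distributed.

With the notation $r\vee s:=\max\{r,s\}$ and
$\|\x\|_n:=(\sum_{i=1}^n\|\x_i\|_2^2/n)^{1/2}$, we obtain the following:

\begin{theorem}[Prediction guarantee for $\ell_1$-regularization]
\label{thm:main}
Let $n\ge1$ and $t\in(0,1]$, and assume that
\begin{equation}\label{tuning}
 \lambda\ge24(K\vee\gamma)\Bigl(\frac{\alip}{L}\Bigr)^L\|\x\|_n
 \sqrt{\frac{L\log(P/t)}{n}}.
\end{equation}
Then, with probability at least $1-t$, every solution of~\eqref{estimator}
satisfies~\eqref{oracle}.
\end{theorem}

\noindent The choice $t=1/n$ recovers the main theorem of
\citet[Section~3]{TXL}, without their restriction to large~$n$:

\begin{corollary}[The guarantee of Taheri, Xie, and Lederer]\label{cor:TXL}
Let $n\ge1$ and $a:=12(K\vee\gamma)$, and assume that
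\begin{equation*}
 \lambda\ge a\Bigl(\frac{2\alip}{L}\Bigr)^L\|\x\|_n
 \sqrt{L\log(2P)}\,\frac{\log(2n)}{\sqrt n}.
\end{equation*}
Then, with probability at least $1-1/n$, every solution of~\eqref{estimator}
satisfies~\eqref{oracle}.
\end{corollary}

\section{Further technical results}\label{sec:tech}

The bound on the effective noise has a deterministic and a probabilistic
ingredient. The deterministic one is the Lipschitz property of
\citet[Section~4]{TXL}. We prove it by their telescoping over the layers, but
we choose the order of the layers so as to save a factor~$2^L$.

\begin{proposition}[Lipschitz property on $\A_1$]\label{prop:lip}
For all $\Omega,\Gamma\in\A_1$ and $\x\in\R^d$,
\begin{equation*}
 |g_\Omega(\x)-g_\Gamma(\x)|\le
 \sqrt{2L}\,\Bigl(\frac{\alip}{L}\Bigr)^L\|\x\|_2\,\|\Omega-\Gamma\|_2.
\end{equation*}
\end{proposition}

The probabilistic ingredient does not involve networks. We denote the standard
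normal density by $\varphi(r):=e^{-r^2/2}/\sqrt{2\pi}$ and a standard Gaussian
vector in $\R^P$ by~$G$.

\begin{proposition}[Gaussian replacement]\label{prop:replace}
Let $T\subset\R^P$ be nonempty and compact, let $b:T\to\R$ be upper
semicontinuous, and let $\psi_i:T\to\R$ be $c_i$-Lipschitz in the Euclidean norm
for $i\in\{1,\dots,n\}$. Let $v_1,\dots,v_n$ be independent, centered random
variables with $\E[|v_i|/\varphi(v_i)]\le1$. Then, with
$c:=(\sum_{i=1}^nc_i^2)^{1/2}$,
\begin{equation*}
 \E\max_{\omega\in T}\Bigl\{b(\omega)+\sum_{i=1}^nv_i\psi_i(\omega)\Bigr\}
 \le\E\max_{\omega\in T}\bigl\{b(\omega)+c\langle G,\omega\rangle\bigr\}.
\end{equation*}
\end{proposition}

\noindent The inequality makes the noise Gaussian and the model linear in a
single step. Compactness and semicontinuity ensure that the maxima are
attained. The maxima are Lipschitz functions of the random variables involved
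and, therefore, measurable and integrable.

\section{Additional materials and proofs}\label{sec:proofs}

We record two small facts and then prove the results in the order in which they
were stated.

\subsection{Additional materials}

Since $\varphi'(r)=-r\varphi(r)$, a standard normal variable $\xi$ satisfies
\begin{equation}\label{identity}
 \E\bigl[\xi\,\ind\{\xi\ge r\}\bigr]=\varphi(r)\qquad\text{for all }r\in\R.
\end{equation}
The second fact is that the rescaled noise meets the condition of
Proposition~\ref{prop:replace}:

\begin{lemma}[A moment of sub-Gaussian noise]\label{lem:moment}
Let $\sigma:=3(K\vee\gamma)$ and $v_i:=u_i/\sigma$. Then, \eqref{noise} implies
that $\E[|v_i|/\varphi(v_i)]\le1$.
\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
This is the usual basic inequality, as in \citet{TXL}. By~\eqref{model}, the
objective in~\eqref{estimator} equals
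$\err^2(\kappa g_\Omega)-(2\kappa/n)\sum_iu_ig_\Omega(\x_i)+\lambda\kappa$ plus a
term that is free of $(\kappa,\Omega)$. Hence, for all $\kappa\ge0$ and
$\Omega\in\A_h$,
\begin{equation*}
 \err^2(\hat\kappa g_{\widehat\Omega})\le\err^2(\kappa g_\Omega)
 +(z_h-\lambda)\hat\kappa+(z_h+\lambda)\kappa.
\end{equation*}
If $z_h\le\lambda$, the last two terms add up to at most $2\lambda\kappa$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The idea is to apply Proposition~\ref{prop:replace} with an offset at the
origin, which acts as a threshold.

Take $\sigma$ and $v_i$ from Lemma~\ref{lem:moment}. Changing the sign of $U^L$
preserves $\A_1$ and changes the sign of~$g_\Omega$, so that
\begin{equation*}
 z_h=\frac{2\sigma}{n}Z
 \qquad\text{with}\qquad
 Z:=\max_{\Omega\in\A_1}\sum_{i=1}^nv_ig_\Omega(\x_i).
\end{equation*}
By Proposition~\ref{prop:lip}, the functions $\psi_i(\Omega):=g_\Omega(\x_i)$ on
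$T:=\A_1$ are admissible in Proposition~\ref{prop:replace} with
$c=\sqrt{2Ln}\,(\alip/L)^L\|\x\|_n$. They vanish at $\Omega=0$. If $c=0$, then
$z_h=0$, and Theorem~\ref{thm:general} gives the claim; so assume that $c>0$.

Set $s:=\sqrt{2\log(P/t)}\ge\sqrt{2\log2}>1$ and
$b(\Omega):=cs\,\ind\{\Omega=0\}$, which is upper semicontinuous. Since
$\max_{\Omega\in\A_1}\langle G,\Omega\rangle=\|G\|_\infty$,
Proposition~\ref{prop:replace} reads
\begin{equation*}
 \E[cs\vee Z]\le\E\bigl[cs\vee c\|G\|_\infty\bigr].
\end{equation*}
Write $r_+:=r\vee0$. We 1.~subtract $cs$, 2.~bound the maximum over the $2P$
signed coordinates of $G$ by a sum, 3.~use~\eqref{identity}, and 4.~insert the
value of $s$ to get
\begin{equation*}
 \E(Z-cs)_+\le c\,\E\bigl(\|G\|_\infty-s\bigr)_+
 \le2cP\,\E(\xi-s)_+\le2cP\varphi(s)\le ct.
\end{equation*}
Markov's inequality yields $\mathbb P(Z>2cs)\le t/s\le t$. Thus,
$z_h\le4\sigma cs/n$ with probability at least $1-t$. The number $4\sigma cs/n$
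is the right-hand side of~\eqref{tuning}, so Theorem~\ref{thm:general} concludes
the proof.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:TXL}}

\begin{proof}
The claim is void for $n=1$. For $n\ge2$, both $A:=\log(2P)$ and $B:=\log(2n)$
exceed~$1$, so that $\log(nP)\le A+B-1\le AB\le AB^2$. Since also
$12\cdot2^L\ge24$, Condition~\eqref{tuning} holds with $t=1/n$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lip}}

\begin{proof}
The idea is to move from $\Omega=(U^L,\dots,U^0)$ to $\Gamma=(V^L,\dots,V^0)$ one
layer at a time without leaving~$\A_1$.

Suppose first that the two parameters differ only in layer~$l$. Every matrix
satisfies $\|U\z\|_2\le\|U\|_{\rm F}\|\z\|_2\le\|U\|_1\|\z\|_2$. Hence,
by~\eqref{activation} and $\act^j(\boldsymbol0)=\boldsymbol0$, the vector to which
$U^l$ and $V^l$ are applied has norm at most
$\alip^l\|\x\|_2\prod_{j<l}\|U^j\|_1$, and the rest of the network is Lipschitz
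with constant $\alip^{L-l}\prod_{j>l}\|U^j\|_1$. Therefore,
\begin{equation*}
 |g_\Omega(\x)-g_\Gamma(\x)|
 \le\alip^L\|\x\|_2\|U^l-V^l\|_{\rm F}\prod_{j\ne l}\|U^j\|_1
 \le\Bigl(\frac{\alip}{L}\Bigr)^L\|\x\|_2\|U^l-V^l\|_{\rm F},
\end{equation*}
because $L$ nonnegative numbers with sum at most $1$ have product at most
$L^{-L}$.

In general, exchange first the layers with $\|V^l\|_1\le\|U^l\|_1$ and then the
others. The $\ell_1$-norm of the parameter first decreases from $\|\Omega\|_1$
and then increases to $\|\Gamma\|_1$, so the above bound applies to each of the
$L+1$ steps. It remains to add these bounds and to note that
$\sum_l\|U^l-V^l\|_{\rm F}\le\sqrt{L+1}\,\|\Omega-\Gamma\|_2
\le\sqrt{2L}\,\|\Omega-\Gamma\|_2$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:replace}}

\begin{proof}
We treat one summand and then iterate.

\emph{Step 1: one summand.}
Let $n=1$, and drop the index. Translate $T$ so that $b$ is maximal at the
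origin, and subtract constants from $b$ and $\psi$ so that $b(0)=\psi(0)=0$.
Because $v$ and $G$ are centered, this changes both sides of the claim by the
same amount. We now have
\begin{equation*}
 b\le0,\qquad|\psi(\omega)|\le c\|\omega\|_2,\qquad
 M:=\max_{\omega\in T}\bigl\{b(\omega)+c\langle G,\omega\rangle\bigr\}\ge0.
\end{equation*}
Fix $\omega\in T$ and $r>0$, and write $\langle G,\omega\rangle=\|\omega\|_2\,\xi$
with $\xi$ standard normal. We use 1.~the definition of $M$ together with
$M\ge0$, 2.~the fact that $b(\omega)\ge b(\omega)\xi/r$ whenever $\xi\ge r$, and
3.~Identity~\eqref{identity} to get
\begin{align*}
 \E M&\ge\E\Bigl[\bigl(b(\omega)+c\|\omega\|_2\,\xi\bigr)\ind\{\xi\ge r\}\Bigr]\\
 &\ge\Bigl(\frac{b(\omega)}{r}+c\|\omega\|_2\Bigr)
   \E\bigl[\xi\,\ind\{\xi\ge r\}\bigr]\\
 &=\bigl(b(\omega)+cr\|\omega\|_2\bigr)\frac{\varphi(r)}{r}.
\end{align*}
Hence, $b(\omega)+cr\|\omega\|_2\le(r/\varphi(r))\,\E M$ for all $\omega\in T$ and
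$r>0$, and also for $r=0$ since $b\le0$. This inequality is deterministic, so we
may insert $r=|v|$:
\begin{equation*}
 \max_{\omega\in T}\bigl\{b(\omega)+v\psi(\omega)\bigr\}
 \le\frac{|v|}{\varphi(v)}\,\E M.
\end{equation*}
Taking expectations proves the claim for $n=1$.

\emph{Step 2: iteration.}
Let $G_1,\dots,G_n$ be independent copies of $G$ that are independent of
the~$v_i$. For $i=1,\dots,n$ in turn, apply Step~1 conditionally on
$G_1,\dots,G_{i-1},v_{i+1},\dots,v_n$ with the upper semicontinuous offset
\begin{equation*}
 \omega\mapsto b(\omega)+\sum_{j<i}c_j\langle G_j,\omega\rangle
 +\sum_{j>i}v_j\psi_j(\omega).
\end{equation*}
This replaces $v_i\psi_i(\omega)$ by $c_i\langle G_i,\omega\rangle$ without
decreasing the expected maximum. Finally, $\sum_ic_iG_i$ has the same
distribution as~$cG$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
By convexity, $e^{\theta y}-1\le\theta(e^y-1)$ for $\theta\in[0,1]$. Taking
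$\theta=K^2/\sigma^2$ and $y=u_i^2/K^2$ and using~\eqref{noise}, we find
$\E v_i^2\le\E e^{v_i^2}-1\le\gamma^2/\sigma^2\le1/9$. The Cauchy--Schwarz
inequality then gives
\begin{equation*}
 \E\frac{|v_i|}{\varphi(v_i)}
 \le\sqrt{2\pi\,\E[v_i^2]\,\E\bigl[e^{v_i^2}\bigr]}
 \le\sqrt{\frac{20\pi}{81}}<1.\qedhere
\end{equation*}
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof in Section~\ref{sec:proofs} shows why $\ell_1$-regularized networks
behave like the lasso: their effective noise is dominated by a multiple of
$\|G\|_\infty$, which is, up to scale, the effective noise of linear regression
with orthogonal design and Gaussian errors. The architecture enters only
through the number of parameters and one Lipschitz constant.

The closest earlier argument is that of \citet{Maurer}, which extends the proof
by \citet{MeirZhang} of the contraction principle of \citet{LT}. The iteration
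in Step~2 is taken from there. Maurer's exchange step pairs the two maximizers
that belong to the two values of a random sign. Our Step~1 instead centers the
problem at a maximizer of the offset and then treats each value of the noise
separately, which is why it needs neither symmetry nor boundedness. Offsets and
convex functions of maxima are familiar from Gaussian comparison
\citep{Vitale}. The idea of avoiding the logarithm in Dudley's bound through
Gaussian comparison and the duality of $\ell_1$ and $\ell_\infty$ appears in
\citet{vdG12}.

We claim novelty for the proof of Proposition~\ref{prop:replace} and for its use
here, not for its statement. Up to a universal constant, the statement is a
special case of the sub-Gaussian comparison theorem with offsets that
\citet{vanHandel} derived from the work of \citet{Liu}. That theorem does not
assume independent summands, and its known proofs need more machinery: the
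short proof of its convex-order form by \citet{SongTalagrand} invokes the
theorem of \citet{Talagrand}, and two recent preprints \citep{Info,MMSE} pass
through Bayes risks integrated over the signal level. Convex-order comparisons
on the real line, and the resulting comparisons for sums without
symmetrization, are developed by \citet{DavisPower} and \citet{Khribch}.

The scope of the guarantee is the same as in \citet{TXL}: it concerns global
minimizers and the in-sample error, and we have not revisited their separate
lemma on the generalization error. Note also that the factor $L^{-L}$ stems from
the normalization of~$\A_1$, so it should be read together with the
scale~$\kappa$ that is needed to approximate~$g_*$.

In summary, the prediction guarantee follows from a basic inequality, a
Lipschitz bound, and a one-dimensional Gaussian integral.

\end{document}
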